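\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\YY}{\mathbb Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
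\newcommand{\fb}{\mathfrak b}
\newcommand{\fq}{\mathfrak q}
\newcommand{\fe}{\mathfrak e}
\newcommand{\tg}{\mathsf t}
\newcommand{\eps}{\varepsilon}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diver}{div}

\title{Sensitivity analysis and strong stationarity for dynamic viscoelastic contact with history-dependent friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Kelvin--Voigt body in two or three dimensions, with or without inertia and initially at rest, in frictional contact along a piecewise smooth surface. The contact pressure and the friction bound are Lipschitz, directionally differentiable functions of the penetration and of the slip history. If the friction bound is positive, we prove that the solution map is Hadamard directionally differentiable at every load that is square integrable near the contact surface. Nothing is assumed about the stick and slip zones. The derivative is the unique solution of a variational inequality in space and time. For bounds that may vanish, as in Coulomb's law, the same holds if the non-sliding part of the edge of the contact zone has capacity zero. An example with a $C^\infty$ load shows that this condition cannot be omitted. For positive bounds and differentiable laws of penetration and slip path, we derive strong stationarity conditions for control problems without control constraints, and prove that they are equivalent to B-stationarity. If the body is homogeneous, the control may be confined to an arbitrarily small open part of the body or of its free surface.
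\end{abstract}

\section{Introduction}\label{sec:i}

Frictional contact of viscoelastic bodies is a principal source of history-dependent evolutionary variational inequalities (EVIs). The resistance to sliding depends on how deeply the body is pressed into the foundation and on how far it has already slid. The unique solvability of such models is classical \cite{MO,SM}. Much less is known about the first-order response to a change of the load, which is the information needed in optimal control.

Betz \cite{Be23} showed that quasistatic viscous history-dependent EVIs are non-smooth ODEs in Hilbert space, and that their solution map is directionally differentiable \emph{provided that} a certain metric projection is. Building on \cite{Be19}, she obtained strong stationarity for two damage models with distributed controls. Frictional contact is named in \cite{Be23} as an application of this class of EVIs, but it is not treated there.

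The present paper treats friction, and it includes inertia. The displacement $u$ starts from rest and satisfies, for all admissible velocities $w$ and a.e.\ in $(0,T)$,
\begin{equation}\label{evi}\tag{EVI}
\dual{\rho\ddot u+\cV\dot u+\cA u-\ell}{w-\dot u}
+\int_{\Gamma_C}p(\zeta)(w-\dot u)_\nu+\kappa(\zeta)\big(|w_\tg|-|\dot u_\tg|\big)\ge0 .
\end{equation}
Here $\rho\ge0$ is the density, $\cV$ and $\cA$ are the viscosity and elasticity operators, and $\ell$ is the load. The subscripts $\nu$ and $\tg$ denote normal and tangential parts. The pressure $p$ and the friction bound $\kappa\ge0$ depend on
\begin{equation}\label{eq:zeta}
\zeta(t)=\Big(u_\nu(t),\ \int_0^t|\dot u_\tg|\,dr,\ \int_0^t|u_\tg|\,dr\Big),
\end{equation}
that is, on the \emph{penetration}, the \emph{slip path} and the \emph{total slip}. This covers Tresca friction, slip weakening, total slip-dependent friction, and Coulomb friction with Lipschitz normal compliance. The data are specified in Assumptions \ref{ass:body} and \ref{ass:law}.

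Three difficulties separate \eqref{evi} from the damage models. The set of admissible friction forces is not polyhedric \cite{CW}, so the classical theory of projections does not apply. For $\rho>0$ the problem is no longer an ODE, and as a system it has no comparison principle. Finally, realistic controls act on a small part of the body, whereas the usual proof of strong stationarity needs controls that are dense among all loads. Our main results are the following.
\begin{itemize}
\item \emph{Directional differentiability} (Theorem \ref{thm:S}). Let $\ell$ be square integrable near $\Gamma_C$. If $\kappa>0$, the solution map is Hadamard directionally differentiable at $\ell$, and the derivative is the unique solution of an explicit variational inequality. For $\kappa\ge0$ this remains true under the edge condition \eqref{E}: the points on the edge of $\{\kappa(\zeta)>0\}$ at which the body does not slide form a set of capacity zero.
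\item \emph{A counterexample} (Theorem \ref{thm:counter}). Without \eqref{E}, differentiability can fail for Coulomb friction with normal compliance at a $C^\infty$ load, however small the friction coefficient is.
\item \emph{Strong stationarity} (Theorems \ref{thm:ss} and \ref{thm:equiv}). For problems without control constraints we obtain an optimality system that is equivalent to B-stationarity. We need \eqref{E} and the smoothness conditions of Assumption \ref{ass:diff}. Both hold automatically if $\kappa>0$ and $p,\kappa$ are differentiable functions of penetration and slip path. For constant material tensors the control region can be arbitrarily small.
\end{itemize}

Let us describe the closest earlier work. For static problems with prescribed friction, derivatives were obtained under assumptions on the contact set in \cite{So} and \cite[Sec.\,4.5]{SZ}. For the static elastic Tresca problem they were obtained in \cite{BCJ} under the hypothesis that the friction functional is twice epi-differentiable. The link between such second-order properties and sensitivity is developed in \cite{Do,CW2}, and our proof follows this general scheme. Among history-dependent problems, \cite{BMS} treats a Signorini-type inequality. The recent paper \cite{Sz} allows nonlinear memory but assumes the differentiability of the stationary problem, which is verified there for pointwise laws in $L^2$.

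For evolutions that are not ODEs, differentiability is known for scalar parabolic obstacle problems \cite{Ch,BlC} and for the scalar parabolic Signorini problem \cite{JKRS}. Strong stationarity is studied in \cite{Ch}, and in \cite{BrC} for the scalar stop operator. The idea of working with half a time derivative for a boundary inequality is taken from \cite{JKRS}; it is related to the coercivity of parabolic boundary integral operators \cite{Co}. Our lattice approximation and the passage from B- to strong stationarity go back to Mignot \cite{Mi}. We know of no earlier differentiability or strong stationarity result for dynamic contact with unregularized friction.

The paper is organized as follows. Section \ref{sec:tools} collects facts on a trace space $\cT$ over the space-time boundary. Section \ref{sec:diff} contains the sensitivity analysis. Its central observation is that the \emph{direction} of the friction force, a priori only a bounded function, lies locally in the same space $\cT$ as the velocity. It is therefore defined up to sets of capacity zero, and it can be multiplied with test functions. This replaces all assumptions on the stick-slip interface. Section \ref{sec:ss} derives strong stationarity, with unique continuation in place of the density of the controls.

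\subsection*{Notation}
The final time $T>0$ is fixed, $(\cI v)(t):=\int_0^tv(r)\,dr$, and $a^\pm:=\max(\pm a,0)$. We write $\eps(w)$ for the symmetric gradient, $\nu$ for the outer normal, $w_\nu:=w\cdot\nu$ and $w_\tg:=w-w_\nu\nu$. Functions and their traces carry the same symbol. All dual pairings are denoted by $\dual\cdot\cdot$; for spaces of time-dependent functions they include the time integration. The polar cone of $M$ is $M^\circ:=\{F:\dual Fw\le0\ \forall w\in M\}$. A hat denotes the Fourier transform, with $\theta$ dual to time. For $\gamma\ge0$, $\|\cdot\|_\gamma$ is an $L^2$-norm in time on $(0,T)$ with weight $e^{-2\gamma t}$. Thus $\|\cI v\|_\gamma\le\gamma^{-1}\|v\|_\gamma$ for $\gamma>0$. A \emph{cut-off for} an open set $U$ is a Lipschitz function with values in $[0,1]$ and compact support in $U$. Constants $C$ may change from line to line.

\section{Function spaces and capacity}\label{sec:tools}

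The following assumption is in force throughout.

\begin{assumption}\label{ass:body}\leavevmode
\begin{enumerate}
\item $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain. The sets $\Gamma_D,\Gamma_C\subset\partial\Omega$ are disjoint, non-empty and relatively open, and $\Gamma_N:=\partial\Omega\setminus\overline{\Gamma_D\cup\Gamma_C}$.
\item $\partial\Omega$ is of class $C^{2,1}$ near each point of $\Gamma_C$. The $r$-neighbourhood of $\overline{\Gamma_C}\setminus\Gamma_C$ in $\partial\Omega$ has surface measure $O(r)$.
\item $\rho\ge0$ is constant. The tensors $\mathbb V,\mathbb A$ are Lipschitz on $\overline\Omega$ and self-adjoint on symmetric matrices, and $\mathbb V$ is uniformly positive definite.
\item $Y$ is either $H^1_D:=\{w\in H^1(\Omega)^d:w=0\text{ on }\Gamma_D\}$ or, for bilateral contact, $\{w\in H^1_D:w_\nu=0\text{ on }\Gamma_C\}$.
\end{enumerate}
\end{assumption}

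For instance, $\Gamma_C$ may be a union of open faces of a Lipschitz polyhedron. We set $\dual{\cV v}w:=\int_\Omega\mathbb V\eps(v):\eps(w)$ and define $\cA$ likewise. By Korn's inequality, $\dual{\cV w}w\ge\vartheta\|w\|_Y^2$ with some $\vartheta>0$. We abbreviate
\[
\Sigma:=(0,T)\times\Gamma_C,\qquad \YY:=L^2(0,T;Y),\qquad \YY^*=L^2(0,T;Y^*).
\]
Fields in $L^2(\Sigma)^d$ are regarded as elements of $\YY^*$, and $\YY^*$ acts on $L^2(\R;Y)$ by restriction to $(0,T)$.

Let $\cW$ be the Hilbert space of all $w\in L^2(\R;Y)$ for which
\[
\|w\|_\cW^2:=\|w\|^2_{L^2(\R;Y)}+\rho\int_\R|\theta|\,\|\hat w(\theta)\|^2_{L^2(\Omega)}\,d\theta
\]
is finite, and let $\cW_0:=\{w\in\cW:w=0\text{ on }\Sigma\}$. The form
\[
\fb(z,w):=\rho\operatorname{Re}\int_\R i\theta\,(\hat z(\theta),\hat w(\theta))_{L^2(\Omega)}\,d\theta+\int_\R\dual{\cV z}w\,dt
\]
is bounded on $\cW$. Its first part is skew, so that
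\begin{equation}\label{eq:coer}
\fb(z,z)=\int_\R\dual{\cV z}z\,dt\ge\vartheta\|z\|^2_{L^2(\R;Y)} .
\end{equation}
If $z\in L^2(\R;Y)$ and $\rho\dot z\in L^2(\R;Y^*)$, then $z\in\cW$ and $\fb(z,w)=\int_\R\dual{\rho\dot z+\cV z}w\,dt$. The half time derivative missing in \eqref{eq:coer} can be recovered without touching the boundary.

\begin{lemma}[Hidden coercivity]\label{lem:hidden}
For all $z\in\cW$,
\[
\|z\|_\cW\le C\Big(\|z\|_{L^2(\R;Y)}+\sup\{\fb(z,w):w\in\cW_0,\ \|w\|_\cW\le1\}\Big).
\]
\end{lemma}
\begin{proof}
Let $\rho>0$, since otherwise there is nothing to show. Define a real function $w$ by
\[
\hat w(\theta):=i\operatorname{sgn}(\theta)\,\eta_\theta\,\hat z(\theta),\qquad \eta_\theta:=\min\big(1,|\theta|^{1/2}\dist(\cdot,\partial\Omega)\big).
\]
Since $|\nabla\eta_\theta|\le|\theta|^{1/2}$, we have $w\in\cW_0$ and $\|w\|_\cW\le C\|z\|_\cW$. On a Lipschitz domain, the integral of $|\phi|$ over the boundary strip of width $r$ is at most $Cr\|\phi\|_{W^{1,1}(\Omega)}$. With $\phi=|\hat z(\theta)|^2$ and $r=|\theta|^{-1/2}$ this gives
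\[
|\theta|\,\|\hat z\|_{L^2}^2\le|\theta|\int_\Omega\eta_\theta|\hat z|^2+C|\theta|^{1/2}\|\hat z\|_{L^2}\|\hat z\|_Y .
\]
The first term on the right equals $i\theta(\hat z,\hat w)_{L^2}$. Integration over $\theta$ yields $\|z\|_\cW^2\le\fb(z,w)+C\|z\|_{L^2(\R;Y)}\|z\|_\cW$, which implies the claim.
\end{proof}

The trace space is
\[
\cT:=\begin{cases}L^2(\R;H^{1/2}(\partial\Omega))\cap H^{1/4}(\R;L^2(\partial\Omega))&\text{if }\rho>0,\\ L^2(\R;H^{1/2}(\partial\Omega))&\text{if }\rho=0,\end{cases}
\]
equipped with Sobolev--Slobodeckij norms. For open $U\subset\R\times\partial\Omega$ we write $\phi\in\cT_{\rm loc}(U)$ if $\chi\phi\in\cT$ for all cut-offs $\chi$ for $U$. We use the following standard facts.
\begin{enumerate}
\item[(T1)] The trace $\cW\to\cT^d$ is bounded. Its range consists of all fields in $\cT^d$ that satisfy the boundary conditions defining $Y$, and it has a bounded linear right inverse on this range \cite[Ch.\,4]{LM}, \cite[Sec.\,2]{Co}.
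\item[(T2)] In a boundary chart, $\cT$ corresponds to the analogous space on $\R\times\R^{d-1}$. The norm of that space is equivalent to $\|\Lambda^{1/2}\hat\phi\|_{L^2}$, where $\Lambda(\theta,k):=1+\sqrt{\rho|\theta|}+|k|$.
\item[(T3)] If $\Psi:\R^m\to\R$ is Lipschitz and $\Psi(0)=0$, then $\phi\mapsto\Psi(\phi)$ is continuous from $\cT^m$ to $\cT$, and $\|\Psi(\phi)\|_\cT\le\operatorname{Lip}(\Psi)\|\phi\|_{\cT^m}$. This follows from the form of the norm and Vitali's theorem. In particular, products of uniformly bounded sequences preserve boundedness and convergence in $\cT$. Bounded Lipschitz functions are multipliers of $\cT$.
\item[(T4)] $\cT$ is a regular Dirichlet space, so the theory of \cite[Secs.\,2.1, 2.2]{FOT} applies. The capacity $\capa(N)$ is the infimum of $\|\phi\|^2_\cT$ over all $\phi$ with $\phi\ge1$ a.e.\ near $N$. A property holds q.e.\ if it holds outside a set of capacity zero; it then holds a.e. Functions in $\cT_{\rm loc}(U)$ have quasi-continuous Borel representatives, which we always use. Inequalities between them that hold a.e.\ on an open set hold q.e.\ on it. Convergent sequences in $\cT$ have q.e.\ convergent subsequences.
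\item[(T5)] By the same reference, each positive functional $\mu\in\cT^*$ is a Radon measure that vanishes on sets of capacity zero, and $\dual\mu\phi=\int\phi\,d\mu$. Each Borel set of positive capacity contains the compact support of such a measure $\mu\ne0$.
\end{enumerate}

\begin{lemma}\label{lem:thin}
If $N\subset\R\times\partial\Omega$ is compact and its $r$-neighbourhood has measure $O(r)$, then $\capa(N)=0$. In particular, $\capa(\partial\Sigma)=0$.
\end{lemma}
\begin{proof}
The functions $\eta_r:=\min(1,(2-\dist(\cdot,N)/r)^+)$ satisfy $\|\eta_r\|_\cT^2\le C\|\eta_r\|_{L^2}\|\eta_r\|_{H^1}\le C$ and tend to zero in $L^2$ as $r\to0$. By Mazur's lemma, suitable convex combinations tend to zero in $\cT$. Each of them equals one near $N$.
\end{proof}

The next lemma is a version of Mignot's polyhedricity argument \cite{Mi}.

\begin{lemma}\label{lem:lattice}
Let $\phi,a_1,a_2,\ldots\in\cT$ be non-negative, and let $\phi=0$ q.e.\ on $\bigcap_j\{a_j=0\}$. Then there are $\phi_n\to\phi$ in $\cT$ with $0\le\phi_n\le\phi$ such that each $\phi_n$ is a finite sum of functions $\phi_{n,j}\in\cT$ with $0\le\phi_{n,j}\le C_na_j$.
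\end{lemma}
\begin{proof}
Let $M$ be the convex cone of all $w\in\cT$ with $w\le m(a_1+\dots+a_m)$ for some $m$. Each $\mu\in M^\circ$ is positive and satisfies $\dual\mu{a_j}=0$ for all $j$. By (T5), $\dual\mu\phi=0$. The bipolar theorem provides $w_n\in M$ with $w_n\to\phi$. By (T3), $\phi_n:=\min(w_n^+,\phi)\in M$ converges to $\phi$. To split $\phi_n$, take $\phi_{n,1}:=\min(\phi_n,ma_1)$ and continue in the same way with $\phi_n-\phi_{n,1}$.
\end{proof}

\section{Directional differentiability of the solution map}\label{sec:diff}

\begin{assumption}\label{ass:law}
The functions $p,\kappa:\Gamma_C\times\R^3\to\R$ are Lipschitz, they are directionally differentiable in the second argument, and $\kappa\ge0$.
\end{assumption}

This assumption is in force from now on, and we suppress the argument $x\in\Gamma_C$. Our unknown is the velocity $v\in\YY$. We put $u=\cI v$, write $\zeta=H(v)$ for \eqref{eq:zeta}, and set $Lv:=\rho\dot v+\cV v+\cA\cI v$. A \emph{friction direction for $v$} is a tangential field $s\in L^\infty(\Sigma)^d$ with $|s|\le1$ and $s\cdot v=|v_\tg|$ a.e. For $0\le g\in L^2(\Sigma)$, the subdifferential of $v\mapsto\int_\Sigma g|v_\tg|$ consists of the fields $gs$ with such $s$. Hence \eqref{evi} reads
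\begin{equation}\label{eq:state}
Lv+p(H(v))\,\nu+\kappa(H(v))\,s=\ell\ \text{ in }\YY^*,\qquad\rho v(0)=0,
\end{equation}
with some friction direction $s$ for $v$.

\subsection{Preliminaries}

As in \cite{Be23}, we separate the non-smooth part of the problem from the history. For $\rho>0$ this part is no longer local in time.

\begin{definition}[The non-smooth non-linearity]
For $0\le g\in L^2(\Sigma)$ and $\omega\in\YY^*$, let $\cF(g,\omega)$ be the solution $v\in\YY$ of
\begin{equation}\label{eq:F}
\rho\dot v+\cV v+gs=\omega\ \text{ in }\YY^*,\qquad\rho v(0)=0,\qquad s\text{ a friction direction for }v.
\end{equation}
\end{definition}

The operator in \eqref{eq:F} is the sum of the maximal monotone operator $\rho\,d/dt$ and the subdifferential of a continuous, strongly convex functional on $\YY$. It is thus maximal monotone and strongly monotone, and $\cF$ is well defined \cite[Ch.\,2]{Ba}.

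\begin{proposition}[Solution map]\label{prop:wp}
For each $\ell\in\YY^*$, \eqref{eq:state} has a unique solution $v=:S(\ell)$, and $S:\YY^*\to\YY$ is Lipschitz. The solution is the fixed point of
\[
\cG(\cdot,\ell):v\mapsto\cF\big(\kappa(H(v)),\ \ell-\cA\cI v-p(H(v))\nu\big),
\]
which has Lipschitz constant at most $1/2$ with respect to $\|\cdot\|_\gamma$ if $\gamma$ is large.
\end{proposition}
\begin{proof}
We test the difference of two equations \eqref{eq:F} with $e^{-2\gamma t}(v_1-v_2)$. The inertia term is non-negative, and $(g_1s_1-g_2s_2)\cdot(v_1-v_2)\ge-|g_1-g_2||v_1-v_2|$. Therefore
\begin{equation}\label{eq:Flip}
\|\cF(g_1,\omega_1)-\cF(g_2,\omega_2)\|_\gamma\le C\big(\|g_1-g_2\|_\gamma+\|\omega_1-\omega_2\|_\gamma\big)
\end{equation}
with $C$ independent of $\gamma\ge0$. For $\gamma\ge1$, the maps $\cI$ and $H$ have Lipschitz constants at most $C/\gamma$ in these norms. The contraction principle gives all assertions.
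\end{proof}

\begin{definition}
A load $\ell\in\YY^*$ is \emph{regular} if each point of $\Gamma_C$ has a neighbourhood $O\subset\R^d$ such that $\ell$ acts as a function in $L^2((0,T)\times\Omega)^d$ on all $w\in\YY$ with spatial support in $O$.
\end{definition}

Square integrable body forces and square integrable tractions on $\Gamma_N$ are regular. Until the end of subsection \ref{sec:main} we fix a regular load $\ell$ and write
\[
v=S(\ell),\qquad u=\cI v,\qquad\zeta=H(v),\qquad g=\kappa(\zeta),\qquad\omega=\ell-\cA u-p(\zeta)\nu ,
\]
with $s$ as in \eqref{eq:state}. The next proof adapts classical regularization and difference quotient techniques, cf.\ \cite{Br}.

\begin{proposition}[Local regularity]\label{prop:reg}
Each point of $\Gamma_C$ has a neighbourhood $O'$ such that, for all $T'<T$,
\[
v\in L^2(0,T';H^2(O'\cap\Omega)^d),\qquad\rho\dot v\in L^2((0,T')\times(O'\cap\Omega))^d .
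\]
\end{proposition}
\begin{proof}
Let $O$ be as in the definition of a regular load. Constants may depend on the solution and on the cut-offs, but not on the parameter $h$.

\emph{Step 1: the time derivative.} Let $\rho>0$ and $\chi\in C_c^\infty((-\infty,T)\times O)$. For $h>0$ let $v^h\in H^1(0,T;Y)$ solve $v^h+h\dot v^h=v$, $v^h(0)=0$. Then $v^h\to v$ in $\YY$ as $h\to0$. Moreover, $\dot v^h=(v-v^h)/h$ belongs to $H^1(0,T;Y^*)$ and vanishes at $t=0$. We test \eqref{eq:state} with $\chi^2\dot v^h$ and put $X:=\|\chi\dot v^h\|_{L^2((0,T)\times\Omega)}$. From $\dot v=\dot v^h+h\ddot v^h$ we get
\[
\dual{\dot v}{\chi^2\dot v^h}=X^2-\int_0^T\!\!\int_\Omega\dot\chi\,(v-v^h)\cdot\chi\dot v^h\ge X^2-CX .
\]
The load term and the terms containing $\nabla\chi$ are bounded by $CX$. For the viscous term and the friction term we use
\[
\mathbb V\eps(v):\eps(\dot v^h)\ge\tfrac12\partial_t\big(\mathbb V\eps(v^h):\eps(v^h)\big),\qquad
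s\cdot\dot v^h\ge\frac{|v_\tg|-|v^h_\tg|}h\ge\partial_t|v^h_\tg| .
\]
We then integrate by parts in time in these two terms, in the elastic term and in the pressure term. No boundary terms occur, since $v^h(0)=0$ and $\chi(T)=0$. The resulting integrals are bounded, since $\eps(u)$, $p(\zeta)$ and $g$ have square integrable time derivatives. Thus $\rho X^2\le C(1+X)$, and $h\to0$ gives $\chi\dot v\in L^2$.

\emph{Step 2: tangential derivatives.} After shrinking $O$, there is a $C^{2,1}$-diffeomorphism $\Phi$ from the unit ball $B$ onto $O$ which maps the half ball $B^+$ onto $O\cap\Omega$ and its flat face $B'$ onto $O\cap\partial\Omega\subset\Gamma_C$. Let $R$ be a $C^{1,1}$ field of orthogonal matrices whose last column equals $\nu\circ\Phi$ on $B'$. For a vector field $w$ put $\tilde w=(\tilde w',\tilde w_d):=R^\top(w\circ\Phi)$. Then $|w_\tg|$ and $w_\nu$ become $|\tilde w'|$ and $\tilde w_d$. With $\mathsf J\tilde w:=(\tilde w,\nabla\tilde w)$, equation \eqref{eq:state} gives, for a.a.\ $t<T'$ and all $w\in Y$ supported in $O$,
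\begin{equation}\label{eq:flat}
\int_{B^+}(V\mathsf J\tilde v+A\mathsf J\tilde u)\cdot\mathsf J\tilde w+\int_{B'}\big(\tilde p\,\tilde w_d+\tilde g\,\tilde s\cdot\tilde w\big)=\int_{B^+}\tilde f\cdot\tilde w .
\end{equation}
Here $V,A$ are Lipschitz matrix fields, and $\tilde p,\tilde g$ include the surface element. The function $\tilde f\in L^2((0,T')\times B^+)^d$ includes the inertia, by Step 1.

Let $D_h$ be a difference quotient in a direction $e_i$ with $i<d$, let $\chi\in C_c^\infty(B)$, and put $m(t):=\|\chi D_h\tilde v(t)\|_{H^1(B^+)}$. We insert $\tilde w=-D_{-h}(\chi^2D_h\tilde v)$. Its value at $y$ is a non-negative combination of the differences $\tilde v(y)-\tilde v(y\pm he_i)$. Hence $\tilde s\cdot\tilde w\ge-D_{-h}(\chi^2D_h|\tilde v'|)$, and the boundary integral in \eqref{eq:flat} is at least
\[
-\int_{B'}\chi^2\big(|D_h\tilde p|+|D_h\tilde g|\big)|D_h\tilde v|\ge-C\,(1+\cI m)\,m .
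\]
In the last step we used the Lipschitz continuity of $p$ and $\kappa$, the bound $|D_h(\zeta\circ\Phi)|\le C\,\cI|D_h\tilde v|$, and the trace theorem. Summation by parts and the coercivity of $\cV$ bound the viscous term from below by $cm^2-C\|v\|_Y(m+\|v\|_Y)$, with $c>0$. The elastic term is bounded by $C(1+\cI m)(m+\|v\|_Y)$, and the right-hand side by $C\|\tilde f\|_{L^2}\,m$. Altogether,
\[
m(t)\le C\Big(1+\|v(t)\|_Y+\|\tilde f(t)\|_{L^2}+\int_0^tm\,dr\Big).
\]
By Gronwall's lemma, $m$ is bounded in $L^2(0,T')$ uniformly in $h$. Thus $\partial_i\tilde v\in L^2(0,T';H^1(B^+_{1/2}))$ for $i<d$.

\emph{Step 3: the normal derivative.} Let $V_0,A_0$ be the $d\times d$ blocks of $V,A$ that couple $\partial_d$ with $\partial_d$. The block $V_0$ is uniformly positive definite, because $|\operatorname{sym}(a\otimes b)|^2\ge\frac12|a|^2|b|^2$. Consider $F:=V_0\,\partial_d\tilde v+A_0\,\partial_d\tilde u$. Its tangential derivatives are square integrable by Step 2. So is $\partial_dF$, by Step 2 and \eqref{eq:flat} with interior test functions. Since $\partial_d\tilde v=\partial_t\partial_d\tilde u$, we obtain
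\[
\partial_d\tilde u(t)=\int_0^te^{-(t-r)V_0^{-1}A_0}\,V_0^{-1}F(r)\,dr .
\]
This function belongs to $H^1(0,T';H^1(B^+_{1/2}))$, which completes the proof.
\end{proof}

\begin{corollary}[Regularity of the friction direction]\label{cor:reg}
The function $g$ is continuous on $\Sigma$, so that $\Sigma_+:=\{g>0\}$ is open, and $s\in\cT_{\rm loc}(\Sigma_+)^d$. Moreover, in the above charts,
\begin{equation}\label{eq:32}
\Lambda^{3/2}\,\widehat{\chi\tilde v}\in L^2(\R\times\R^{d-1})\qquad\forall\,\chi\in C_c^\infty((0,T)\times B'_{1/2}).
\end{equation}
\end{corollary}
\begin{proof}
Scaling the embedding $H^2(0,\infty)\hookrightarrow C^1([0,\infty))$ gives
\[
\Lambda^3|\phi(0)|^2+\Lambda|\phi'(0)|^2\le C\int_0^\infty\Lambda^4|\phi|^2+|\phi''|^2\,dy_d .
\]
We apply this to the Fourier transforms in $(t,y')$ of localizations of $\tilde v$ and $\tilde u$, and integrate over $(\theta,k)$. The right-hand side is finite by Proposition \ref{prop:reg}. This proves \eqref{eq:32}. It also shows that the traces of $\nabla v$ and $\nabla u$ lie in $\cT_{\rm loc}(\Sigma)$. By Green's formula, $gs=-(\sigma\nu)_\tg$ with $\sigma=\mathbb V\eps(v)+\mathbb A\eps(u)$. Hence $gs\in\cT_{\rm loc}(\Sigma)^d$.

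As $d\le3$, functions in $H^2$ are continuous and have traces in $H^1$. So $\zeta$ and $g$ are continuous and belong to $H^1_{\rm loc}(\Sigma)\subset\cT_{\rm loc}(\Sigma)$. On a compact subset of $\Sigma_+$ we have $g\ge c>0$. There $s=\Psi(gs,g)$ with the Lipschitz function $\Psi(a,b):=a/\max(|a|,b,c)$, and (T3) applies.
\end{proof}

\subsection{Second-order behaviour of the friction functional}

The \emph{stick set} $Z:=\{(t,x)\in\Sigma:v_\tg(t,x)=0\}$ is defined up to capacity zero. Outside $Z$ we have $s=v_\tg/|v_\tg|$. On $Z_0:=Z\setminus\Sigma_+$ the value of $s$ is irrelevant for \eqref{eq:state}, and we set $s:=0$ there. The \emph{edge condition} is
\begin{equation}\label{E}\tag{E}
\capa(Z\cap\partial\Sigma_+)=0 .
\end{equation}

\begin{remark}\label{rem:E}
If $g>0$ on $\Sigma$, the set in \eqref{E} is empty. This is the case for every solution if $\kappa>0$, and for Coulomb friction as long as the contact does not open. By Lemma \ref{lem:thin}, \eqref{E} also holds if $\Sigma\cap\partial\Sigma_+$ is covered by countably many Lipschitz hypersurfaces of $\Sigma$. The condition does not restrict the stick set inside $\Sigma_+$.
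\end{remark}

\begin{definition}[The critical cone]
With $z^\perp:=z_\tg-(s\cdot z)s$, let
\[
\fq(z,w):=\int_{\Sigma\setminus Z}\frac g{|v_\tg|}\,z^\perp\cdot w^\perp,\qquad\fe:=\fb+\fq .
\]
Let $\cX$ be the Hilbert space of all $z\in\cW$ with $\|z\|_\cX^2:=\|z\|_\cW^2+\fq(z,z)<\infty$, and let
\[
\cK:=\{z\in\cX:\ |z_\tg|=s\cdot z\ \text{ q.e.\ on }Z\cap\Sigma_+\}.
\]
\end{definition}

This definition makes sense by Corollary \ref{cor:reg}. The condition says that $z_\tg=0$ where $|s|<1$, and that $z_\tg$ is a non-negative multiple of $s$ where $|s|=1$. It is equivalent to $|z_\tg|\le s\cdot z$, so by (T4) it defines a closed convex cone in $\cT^d$. Thus $\cK$ is a closed convex cone in $\cX$, and $\cK+\cW_0=\cK$. For $d=2$ the form $\fq$ vanishes.

For $\tau>0$ we introduce the pointwise second-order difference quotient
\[
q_\tau(z):=\tau^{-2}\big(|v_\tg+\tau z_\tg|-s\cdot(v+\tau z)\big)\ge0 .
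\]
It is convex in $z$, and $q_\tau(0)=0$. The next lemma is the main step. It turns an integral bound into a condition that holds q.e., even where the stick set has measure zero.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $\tau_n\searrow0$ and $z_n\wto z$ in $\cW$, and let $\int_\Sigma g\,q_{\tau_n}(z_n)$ be bounded. Then $z\in\cK$ and
\begin{equation}\label{eq:liminf}
\tfrac12\fq(z,z)\le\liminf_{n\to\infty}\int_\Sigma g\,q_{\tau_n}(z_n).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the inequality.} On $\Sigma^\delta:=\{|v_\tg|\ge\delta,\ |z|\le1/\delta\}$ we have $q_\tau(z)\to|z^\perp|^2/(2|v_\tg|)$ and $\nabla q_\tau(z)\to z^\perp/|v_\tg|$ uniformly as $\tau\to0$. By convexity,
\[
q_{\tau_n}(z_n)\ge q_{\tau_n}(z)+\nabla q_{\tau_n}(z)\cdot(z_n-z).
\]
We multiply by $g$, integrate over $\Sigma^\delta$, and let first $n\to\infty$ and then $\delta\to0$. This gives \eqref{eq:liminf}, and in particular $z\in\cX$.

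\emph{Step 2: truncation.} Fix $M>0$ and put $y_n:=Mz_n/\max(M,|z_n|)$ on $\R\times\partial\Omega$. By (T3), $y_n$ is bounded in $\cT^d$ independently of $M$. Along a subsequence, $y_n\wto y^M$. Since $|y_n-z_n|\le|z_n|^2/M$, we have $\|y^M-z\|_{L^1}\le C/M$, and so $y^M\wto z$ in $\cT^d$ as $M\to\infty$. The q.e.\ condition defining $\cK$ is preserved under weak limits. It therefore suffices to prove it for $y:=y^M$.

Let $\chi$ be a cut-off for $\Sigma_+$ as in \eqref{eq:32}. The functions
\[
\psi_n:=\chi\big(|(y_n)_\tg|-s\cdot y_n\big)
\]
take values in $[0,2M]$. They are bounded in $\cT$ by (T3) and Corollary \ref{cor:reg}. Along a further subsequence, $\psi_n\wto\psi$. Convexity gives $\psi\ge\chi(|y_\tg|-s\cdot y)\ge0$ a.e., and hence q.e. Countably many of the sets $\{\chi>0\}$ cover $\Sigma_+$. So it remains to show that $\psi=0$ q.e.\ on $Z\cap\{\chi>0\}$.

The function $w\mapsto|w_\tg|-s\cdot w$ is non-negative, positively homogeneous and $2$-Lipschitz in $w_\tg$. With $a:=\chi|v_\tg|$ this implies
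\[
\psi_n\le\chi\big(|(z_n)_\tg|-s\cdot z_n\big)\le\chi\,\tau_nq_{\tau_n}(z_n)+2a/\tau_n .
\]
Since $g$ is bounded away from zero on $\supp\chi$, the function $(\psi_n-2a/\tau_n)^+$ has $L^1$-norm at most $C\tau_n$. It is bounded by $2M$, so that
\begin{equation}\label{eq:excess}
\|(\psi_n-2a/\tau_n)^+\|_{L^2}\le C\tau_n^{1/2}.
\end{equation}

\emph{Step 3: testing with measures on the stick set.} Let $\mu\in\cT^*$ be positive with compact support in $Z\cap\{\chi>0\}$. By (T5) it suffices to show $\dual\mu\psi\le0$. We work in the chart, where $\Lambda^{-1/2}\hat\mu\in L^2$ by (T2). For $0<r\le1$ let $\varphi_r$ be the image of the normalized Lebesgue measure on $[-1,1]^d$ under $(t,y')\mapsto(\rho r^2t,ry')$. Put $\mu_r:=\mu*\varphi_r\ge0$. Then $\hat\mu_r=m_r\hat\mu$, where
\[
m_r(\theta,k)=\operatorname{sinc}(\rho r^2\theta)\prod_{i<d}\operatorname{sinc}(rk_i),\qquad\operatorname{sinc}(x):=\frac{\sin x}x .
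\]
We have $|m_r|\le1$ and $r\Lambda m_r^2\le C$. As $r\to0$, $m_r\to1$ and $r\Lambda m_r^2\to0$ pointwise. Dominated convergence yields
\begin{equation}\label{eq:mur}
\mu_r\to\mu\ \text{ in }\cT^*,\qquad r\|\mu_r\|_{L^2}^2=\int r\Lambda m_r^2\ \Lambda^{-1}|\hat\mu|^2\to0 .
\end{equation}

Next, $a=|b|$ with $b:=\chi\tilde v'$, and $\dual\mu a=0$. For $h=(t,y')\in\supp\varphi_r$ we have $|e^{i(\theta t+k\cdot y')}-1|\le Cr\Lambda$. By \eqref{eq:32}, $\|b(\cdot+h)-b\|_{\cT}\le Cr$. Positivity of $\mu$ and (T3) then give
\[
\dual\mu{a(\cdot+h)}\le\dual\mu a+\dual\mu{|b(\cdot+h)-b|}\le Cr .
\]
Averaging over $h$, we find $\dual{\mu_r}a\le Cr$. Together with \eqref{eq:excess}, this shows
\[
\dual{\mu_r}{\psi_n}\le Cr/\tau_n+C\tau_n^{1/2}\|\mu_r\|_{L^2}.
\]
Now take $r=\delta\tau_n$ with $\delta>0$ fixed and let $n\to\infty$. By \eqref{eq:mur}, $\dual\mu\psi\le C\delta$. As $C$ does not depend on $\delta$, the proof is complete.
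\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
Let $\cK_0$ be the convex cone of all $z\in\cK$ that satisfy $s\cdot z\ge-c|v_\tg|$ a.e.\ on $\Sigma_+$ for some $c>0$. Then
\[
\lim_{\tau\searrow0}\int_\Sigma g\,q_\tau(z)=\tfrac12\fq(z,z)\qquad\forall\,z\in\cK_0 .
\]
If \eqref{E} holds, $\cK_0$ is dense in $\cK$ with respect to $\|\cdot\|_\cX$.
\end{lemma}
\begin{proof}
Let $z\in\cK_0$. On $Z\cap\Sigma_+$ we have $q_\tau(z)=0$ a.e. On $\Sigma_+\setminus Z$ and for $\tau\le1/(2c)$, the number $\alpha:=|v_\tg|+\tau s\cdot z$ is at least $|v_\tg|/2$. Hence
\[
q_\tau(z)=\frac{|z^\perp|^2}{\sqrt{\alpha^2+\tau^2|z^\perp|^2}+\alpha}\le\frac{|z^\perp|^2}{|v_\tg|},
\]
and dominated convergence proves the first claim.

Now let $z\in\cK$. By (T1) it suffices to approximate its trace in $\cT^d$ and in the seminorm $\fq^{1/2}$. Multiplication by a quasi-continuous scalar with values in $[0,1]$ preserves the boundary conditions of $Y$ and the q.e.\ condition, and it does not increase $\fq$. By dominated convergence, the truncations $Mz/\max(M,|z|)$ tend to $z$ in both senses. So we may assume that $z$ is bounded.

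Let $\phi$ be a cut-off for $\R\times\partial\Omega$ with $\phi=1$ on $\Sigma$. Then $(1-\phi)z\in\cK_0$. We apply Lemma \ref{lem:lattice} to $\phi$ and a countable family $(a_j)$ consisting of
\begin{enumerate}
\item[(i)] cut-offs for the complement of $\overline{\Sigma_+}$,
\item[(ii)] products $\chi|v_\tg|$ with cut-offs $\chi$ for $\Sigma$,
\item[(iii)] cut-offs for $\Sigma_+$.
\end{enumerate}
In each case we choose the cut-offs so that their positivity sets cover the respective open set. The common zero set of the $a_j$ then lies in $\partial\Sigma\cup(Z\cap\partial\Sigma_+)$. It has capacity zero by Lemma \ref{lem:thin} and \eqref{E}. We obtain $\phi_nz\to\phi z$ in both senses, by (T3) and dominated convergence. The summands $\phi_{n,j}z$ of types (i) and (ii) belong to $\cK_0$. Those of type (iii) belong to $\cK$ and have compact support in $\Sigma_+$. So we may also assume that $z$ has compact support in $\Sigma_+$.

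Let $\chi$ be a cut-off for $\Sigma_+$ with $\chi=1$ on $\supp z$. By Corollary \ref{cor:reg} and (T3), $\psi:=(\chi s\cdot z)^-$ belongs to $\cT$. Since $z\in\cK$, it vanishes q.e.\ on $\{\chi|v_\tg|=0\}$. Lemma \ref{lem:lattice} gives $\psi_n\to\psi$ in $\cT$ with $0\le\psi_n\le\min(\psi,C_n|v_\tg|)$. Put
\[
z_n:=z+(\psi-\psi_n)\chi s .
\]
The correction is tangential, and $z_n\to z$ in $\cT^d$ by (T3). On $Z$ we have $z_n=z$ q.e. On $\Sigma_+\setminus Z$ we have $z_n^\perp=z^\perp$ and $s\cdot z_n=(s\cdot z)^+-\psi_n\ge-C_n|v_\tg|$ a.e. Thus $z_n\in\cK_0$ and $\fq(z_n-z,z_n-z)=0$.
\end{proof}

\subsection{Main results}\label{sec:main}

Let $\cD:=\{\delta g\in L^2(\Sigma):\delta g\ge0\text{ a.e.\ on }\Sigma\setminus\Sigma_+\}$. For $(\delta g,F)\in\cD\times\cX^*$ we consider the inequality
\begin{equation}\label{eq:VI}
z\in\cK,\qquad\fe(z,w-z)+\int_{Z_0}\delta g\,(|w_\tg|-|z_\tg|)\ge\dual F{w-z}\quad\forall\,w\in\cK .
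\end{equation}

\begin{lemma}\label{lem:stab}
If $z_i$ solves \eqref{eq:VI} with data $(\delta g_i,F_i)$, $i=1,2$, then
\[
\|z_1-z_2\|_\cX\le C\big(\|\delta g_1-\delta g_2\|_{L^2(\Sigma)}+\|F_1-F_2\|_{\cX^*}\big).
\]
\end{lemma}
\begin{proof}
Let $y:=z_1-z_2$, and let $\beta$ be the bracket on the right. Testing each inequality with the other solution gives $\vartheta\|y\|_{L^2(\R;Y)}^2+\fq(y,y)\le C\beta\|y\|_\cX$. Testing with $z_i\pm w$ gives $\fb(y,w)=\dual{F_1-F_2}w$ for $w\in\cW_0$. By Lemma \ref{lem:hidden}, $\|y\|_\cX^2\le C(\beta\|y\|_\cX+\beta^2)$.
\end{proof}

\begin{proposition}[Differentiability of $\cF$]\label{prop:F}
Assume \eqref{E}, and let $(\delta g,\delta\omega)\in\cD\times\YY^*$. Then \eqref{eq:VI} with $F=\delta\omega-\delta g\,s$ has a unique solution $z$. If $\tau_n\searrow0$, $(\delta g_n,\delta\omega_n)\to(\delta g,\delta\omega)$ in $L^2(\Sigma)\times\YY^*$ and $g+\tau_n\delta g_n\ge0$, then
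\[
\frac{\cF(g+\tau_n\delta g_n,\,\omega+\tau_n\delta\omega_n)-\cF(g,\omega)}{\tau_n}\to z\quad\text{in }\YY .
\]
\end{proposition}
\begin{proof}
By Lemma \ref{lem:stab}, solutions of \eqref{eq:VI} are unique and depend continuously on the data, and the set of data for which a solution exists is closed. The directions that satisfy $|\delta g|\le cg$ on $\Sigma_+$ for some $c$ are dense in $\cD$. In view of \eqref{eq:Flip}, it suffices to treat such directions and constant sequences $(\delta g_n,\delta\omega_n)$.

For large $n$ put $g_n:=g+\tau_n\delta g\ge0$ and $v_n:=\cF(g_n,\omega+\tau_n\delta\omega)$, with friction direction $s_n$. We extend $v$ and $v_n$ by zero for $t<0$, and by solving $\rho\dot v+\cV v=0$ for $t>T$. Then $z_n:=(v_n-v)/\tau_n$ lies in $\cW$ and satisfies
\begin{equation}\label{eq:dq}
\fb(z_n,w)+\int_\Sigma g_n\,\frac{s_n-s}{\tau_n}\cdot w=\dual Fw\qquad\forall\,w\in\cW .
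\end{equation}
The field $(s_n-s)/\tau_n$ is a pointwise subgradient of $q_{\tau_n}$ at $z_n$. With $Q_n(w):=\int_\Sigma g_nq_{\tau_n}(w)$ we therefore have
\begin{equation}\label{eq:dqvi}
\fb(z_n,z_n)+Q_n(z_n)\le\fb(z_n,w)+Q_n(w)-\dual F{w-z_n}\qquad\forall\,w\in\cW .
\end{equation}
The choice $w=0$ bounds $Q_n(z_n)$ and $\|z_n\|_{L^2(\R;Y)}$. By \eqref{eq:dq} and Lemma \ref{lem:hidden}, $z_n$ is bounded in $\cW$. Let $z_n\wto z$ along a subsequence.

On $\Sigma_+$ we have $g_n/g\to1$ uniformly. Outside $\Sigma_+$ the integrand of $Q_n(w)$ is $\delta g\,\tau_nq_{\tau_n}(w)$. The factor $\tau_nq_{\tau_n}(w)$ equals $|w_\tg|$ on $Z_0$, while outside $Z$ it lies in $[0,2|w|]$ and tends to zero. Put
\[
Q(w):=\tfrac12\fq(w,w)+\int_{Z_0}\delta g\,|w_\tg| .
\]
Lemma \ref{lem:lower} gives $z\in\cK$ and $Q(z)\le\liminf Q_n(z_n)$. Lemma \ref{lem:upper} gives $Q_n(w)\to Q(w)$ for $w\in\cK_0$. Hence \eqref{eq:dqvi} implies
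\[
\limsup_{n\to\infty}\fb(z_n,z_n)+Q(z)\le\fb(z,w)+Q(w)-\dual F{w-z}
\]
for all $w\in\cK_0$, and by density for all $w\in\cK$. The choice $w=z$ and \eqref{eq:coer} show that $z_n\to z$ in $L^2(\R;Y)$. Consequently $\fb(z,w-z)+Q(w)-Q(z)\ge\dual F{w-z}$ on $\cK$. We replace $w$ by $z+r(w-z)$, use the convexity of the integral over $Z_0$, divide by $r$ and let $r\searrow0$. This gives \eqref{eq:VI}. By uniqueness, the whole sequence converges.
\end{proof}

\begin{theorem}[Hadamard directional differentiability]\label{thm:S}
Let Assumptions \ref{ass:body} and \ref{ass:law} hold, and let $\ell$ be a regular load. Suppose that $\kappa>0$ or, more generally, that $S(\ell)$ satisfies \eqref{E}. Then $S:\YY^*\to\YY$ is Hadamard directionally differentiable at $\ell$. For each $\delta\ell\in\YY^*$, the derivative $S'(\ell;\delta\ell)$ is the restriction to $(0,T)$ of the unique $z\in\cK$ with
\begin{equation}\label{eq:lin}
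\fe(z,w-z)+\dual{\cA\cI z+\delta p\,\nu+\delta g\,s-\delta\ell}{w-z}+\int_{Z_0}\delta g\,(|w_\tg|-|z_\tg|)\ge0
\end{equation}
for all $w\in\cK$. Here $\delta p:=p'(\zeta;H'(v;z))$ and $\delta g:=\kappa'(\zeta;H'(v;z))$. If $\kappa>0$, then $Z_0=\emptyset$.
\end{theorem}
\begin{proof}
The maps $p\circ H,\ \kappa\circ H:\YY\to L^2(\Sigma)$ are Lipschitz. They are directionally differentiable by dominated convergence and the chain rule for Lipschitz maps. Since $\kappa\ge0$, the derivative $\delta g$ belongs to $\cD$ for every direction $z\in\YY$. By Proposition \ref{prop:F}, $\cG$ is directionally differentiable at $(v,\ell)$. Moreover, the solutions of \eqref{eq:lin} correspond exactly to the fixed points of $z\mapsto\cG'((v,\ell);(z,\delta\ell))$ in $\YY$. This map inherits the Lipschitz constant $1/2$ from Proposition \ref{prop:wp}, so it has exactly one fixed point $z$. The contraction property of $\cG(\cdot,\ell+\tau\delta\ell)$ now gives
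\[
\|S(\ell+\tau\delta\ell)-v-\tau z\|_\gamma\le2\,\|\cG(v+\tau z,\ell+\tau\delta\ell)-v-\tau z\|_\gamma=o(\tau).
\]
As $S$ is Lipschitz, the derivative exists in the sense of Hadamard.
\end{proof}

\begin{remark}
For $\rho=0$, bilateral contact and a bound $\kappa>0$ that depends only on the total slip, \eqref{evi} belongs to the class studied in \cite{Be23}. At regular loads, Theorem \ref{thm:S} gives the conclusion of the differentiability theorem of that paper without its hypothesis on the projection.
\end{remark}

\subsection{The edge condition cannot be omitted}

\begin{theorem}[Failure of differentiability for Coulomb's law]\label{thm:counter}
Let $\Omega=(0,1)^2$, $\Gamma_C=(0,1)\times\{0\}$, $\Gamma_D=(0,1)\times\{1\}$ and $Y=H^1_D$, and let $\mathbb V=\mathbb A$ be the identity. Let $\rho\ge0$, $p(\zeta)=\zeta_1^+$ and $\kappa=c_f\,p$ with any $c_f>0$. Then there are a body force $\ell\in C^\infty([0,T]\times\overline\Omega)^2$ and a regular direction $\delta\ell$ such that $z_\tau:=(S(\ell+\tau\delta\ell)-S(\ell))/\tau$ has no weak limit in $\YY$ as $\tau\searrow0$.
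\end{theorem}
\begin{proof}
\emph{Step 1: the data.} Consider the Cantor construction on $[0,1]$ that removes the middle three quarters of each interval. At stage $n\ge0$ there remain $2^n$ intervals of length $8^{-n}$; let $P_n$ be the set of their left end points. Choose non-negative $\phi_0,\phi_1\in C_c^\infty(\frac18,\frac78)$ with $\int\phi_0=1$ and $\phi_1=1$ on $\supp\phi_0$. With $b_n:=2^{-2^n}$, put
\[
m_n(x):=4^n\sum_{c\in P_n}\phi_0(8^n(x-c)),\qquad G:=\sum_nb_nm_n,\qquad W(x):=\sum_nb_n\sum_{c\in P_n}\phi_1(8^n(x-c)).
\]
Different pairs $(n,c)$ contribute in different gaps. The functions $G,W\ge0$ are smooth and vanish to infinite order at $0$ and $1$, and $W=b_n$ on $\supp m_n$. Each $m_n$ has integral one, and $\int_Im_n\le C|I|^{1/3}$ for all intervals $I$. Thus the logarithmic energies of the $m_n$ are bounded, and $(m_n)$ is bounded in $H^{-1/2}(\R)$.

Fix $0\le a\in C_c^\infty(0,T)$ with $a\ne0$, and a smooth function $\eta$ that equals one near $0$ and zero near $1$. Put
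\[
u(t,x):=\eta(x_2)\big(u^0(t,x_1)+x_2\,u^1(t,x_1)\big),\qquad u^0:=\big((\cI a)W,\,-aG\big).
\]
On $\Sigma$ we then have $u_\nu=aG$ and $\dot u_\tg=aWe_1$. With $\sigma=\eps(\dot u+u)$, the requirement $\sigma\nu=-aG(\nu+c_fe_1)$ on $\Sigma$ prescribes $\dot u^1+u^1$. We solve this ODE with $u^1(0)=0$. The function $u$ is smooth, vanishes near $t=0$, and is traction free on $\Gamma_N$. Hence $v:=\dot u$ equals $S(\ell)$ for $\ell:=\rho\ddot u-\diver\sigma$, with friction bound $g=c_faG$ and friction direction $e_1$. Finally let $h:=-a(t)\eta(x_2)e_1$ and $\delta\ell:=Lh$. This is a smooth body force plus a smooth traction on $\Gamma_N$.

\emph{Step 2: the sequence $\tau=b_n$.} The velocity $v+\tau h$ produces the same penetration as $v$, and its tangential part on $\Sigma$ is $a(W-\tau)e_1$. Therefore
\[
v+\tau h=S\big(\ell+\tau\delta\ell-2g\,\mathbf 1_{\{W<\tau\}}e_1\big).
\]
For $\tau=b_n$, the Lipschitz continuity of $S$ gives $\|z_\tau-h\|_\YY\le Cb_n^{-1}\sum_{j>n}b_j\to0$.

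\emph{Step 3: the sequence $\tau=2b_n$.} Suppose that $z_\tau\wto h$ along this sequence as well. Let $p_\tau,g_\tau,s_\tau$ belong to $S(\ell+\tau\delta\ell)$. Subtracting the state equations gives
\[
L(z_\tau-h)+\frac{p_\tau-aG}\tau\,\nu+\frac{g_\tau-g}\tau\,s_\tau+\frac g\tau\,(s_\tau-e_1)=0 .
\]
The two middle terms are bounded pointwise by $C|(\cI z_\tau)_\nu|$. They tend to zero in $L^2(\Sigma)$, because $h_\nu=0$ and the trace $H^1(0,T;Y)\to L^2(\Sigma)^2$ is compact. We test with $z_\tau$. We have $\dual{L(z_\tau-h)}{z_\tau-h}\ge\vartheta\|z_\tau-h\|_\YY^2$, and integration by parts in time shows $\dual{L(z_\tau-h)}h\to0$. By monotonicity, $(s_\tau-e_1)\cdot z_\tau\ge0$. It follows that
\begin{equation}\label{eq:contra}
z_\tau\to h\ \text{ in }\YY,\qquad\int_\Sigma\frac g\tau\,(s_\tau-e_1)\cdot z_\tau\to0 .
\end{equation}

On $(0,T)\times\supp m_n$ the perturbed tangential velocity is $\tau(a/2+z_\tau\cdot e_1)e_1$. Where the bracket is negative, $s_\tau=-e_1$. Hence $(s_\tau-e_1)\cdot z_\tau\ge-2z_\tau\cdot e_1-a$ on this whole set. Since $(m_n)$ is bounded in $H^{-1/2}$ and $z_\tau\to h$ strongly,
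\[
\int_\Sigma\frac g\tau\,(s_\tau-e_1)\cdot z_\tau\ge\frac{c_f}2\int_\Sigma a\,m_n\,(-2z_\tau\cdot e_1-a)\ \longrightarrow\ \frac{c_f}2\int_0^Ta^2\,dt>0 .
\]
This contradicts \eqref{eq:contra}.
\end{proof}

\section{Strong stationarity for the control of frictional contact}\label{sec:ss}

We now consider the optimal control problem
\begin{equation}\label{P}\tag{P}
\min_{f\in\cU}\ J(v,f)\qquad\text{s.t.}\qquad v=S(\ell_0+Bf),\qquad\text{where }\dual{Bf}w:=\int_0^T\!\!\int_Df\cdot w .
\end{equation}
The following assumption holds throughout this section.

\begin{assumption}\label{ass:ctrl}\leavevmode
\begin{enumerate}
\item The control region $D$ is a non-empty open subset of $\Omega$, or a non-empty relatively open subset of $\Gamma_N$. If $D\ne\Omega$, the tensors $\mathbb V$ and $\mathbb A$ are constant.
\item The Banach space $\cU$ is continuously and densely embedded in $L^2((0,T)\times D)^d$, and $\ell_0$ is a regular load.
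\item The objective $J:\YY\times\cU\to\R$ is Fr\'echet differentiable.
\end{enumerate}
\end{assumption}

All loads $\ell_0+Bf$ are regular. A typical choice is $\cU=H^1(0,T;L^2(D)^d)$ and $J(v,f)=\frac12\|\cI v-u_d\|^2_{L^2}+\frac\alpha2\|f\|_\cU^2$ with $\alpha>0$. In that case $B$ is compact, and the direct method yields a minimizer.

The range of $B$ is in general far from dense in $\YY^*$. We supplement it by loads that do not affect the contact surface. Let
\[
Y_0:=\{w\in Y:w=0\text{ on }\Gamma_C\},\qquad\cN:=\{w\in H^1(0,T;Y_0):w(0)=0\}.
\]
From \eqref{eq:state} we read off
\begin{equation}\label{eq:shift}
S(\ell+Lw)=S(\ell)+w\qquad\forall\,\ell\in\YY^*,\ w\in\cN .
\end{equation}

\begin{lemma}[Density by unique continuation]\label{lem:dense}
The subspace $B\cU+L\cN$ is dense in $\YY^*$.
\end{lemma}
\begin{proof}
Let $\lambda\in\YY$ annihilate this subspace. Then $\lambda=0$ on $(0,T)\times D$, which settles the case $D=\Omega$. Otherwise the tensors are constant. The function $y(t):=\lambda(T-t)$ satisfies
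\begin{equation}\label{eq:KV}
\rho\dot y=\diver\big(\mathbb V\eps(y)+\mathbb A\eps(\cI y)\big),\qquad\rho y(0)=0,
\end{equation}
weakly with test functions in $Y_0$. If $D\subset\Omega$, put $\Omega':=\Omega$. If $D\subset\Gamma_N$, let $\Omega'$ be the union of $\Omega$ and a ball centred on $D$ that meets $\partial\Omega$ only in $D$, and extend $y$ by zero. Test functions on $\Omega'$ restrict to elements of $Y_0$. So in both cases $y\in L^2(0,T;H^1(\Omega')^d)$ solves \eqref{eq:KV} in the connected set $\Omega'$, and it vanishes on a non-empty open subset for almost all times.

Let $B_r\subset B_{r+\delta}\Subset\Omega'$ be concentric balls, and let $\eta$ be a cut-off for $B_{r+\delta}$ with $\eta=1$ on $B_r$ and $|\nabla\eta|\le2/\delta$. We test \eqref{eq:KV} with $e^{-2\gamma t}\eta^2y$. The inertia term is non-negative. Put $X:=\|\nabla(\eta y)\|_\gamma$ and $N:=\delta^{-1}\|y\|_{\gamma,B_{r+\delta}}$, with $L^2$-norms in space. Korn's inequality in $H_0^1$ and the bound for $\cI$ give
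\[
X^2\le CN^2+C\gamma^{-1}(X+N)^2,
\]
where $C$ depends only on the tensors. Fixing $\gamma$ large, we obtain
\[
\|\nabla y\|_{\gamma,B_r}\le C\delta^{-1}\|y\|_{\gamma,B_{r+\delta}} .
\]
Spatial mollifications of $y$ and their derivatives also solve \eqref{eq:KV}. Applying the estimate $k$ times with $\delta=r/k$ yields
\[
\|\partial_x^\alpha y\|_{\gamma,B_r}\le(Ck/r)^k\,\|y\|_{\gamma,B_{2r}},\qquad|\alpha|=k,\quad B_{2r}\Subset\Omega' .
\]
Hence $\int_0^T\phi(t)y(t)\,dt$ is real analytic in $\Omega'$ for each $\phi\in L^2(0,T)$. It vanishes on an open set, and therefore everywhere. Thus $\lambda=0$.
\end{proof}

From now on $\bar f\in\cU$ is fixed and $\ell:=\ell_0+B\bar f$. The quantities $v,u,\zeta,s,Z,Z_0,\fe,\cK$ refer to this load, and the derivatives of $J$ are taken at $(v,\bar f)$.

\begin{assumption}\label{ass:diff}\leavevmode
\begin{enumerate}
\item The functions $p$ and $\kappa$ are differentiable with respect to $\zeta$ at $\zeta(t,x)$ for a.a.\ $(t,x)\in\Sigma$.
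\item If $p$ or $\kappa$ depends on the slip path $\zeta_2$, then $Z_0$ has measure zero.
\item If $p$ or $\kappa$ depends on the total slip $\zeta_3$, then $\{u_\tg=0\}\subset\Sigma$ has measure zero.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:auto}
If $\kappa>0$ and $p,\kappa$ are differentiable functions of $(\zeta_1,\zeta_2)$, then \eqref{E} and Assumption \ref{ass:diff} hold for every control. In this case the theorems below contain no hypothesis on the optimal state.
\end{remark}

The slip path is a non-smooth function of $v$. Its derivative is nevertheless \emph{linear on the critical cone}, because $|z_\tg|=s\cdot z$ on $Z\cap\Sigma_+$ for $z\in\cK$. Let $e:=u_\tg/|u_\tg|$ where $u_\tg\ne0$, and $e:=0$ elsewhere. We define a bounded linear operator $\mathcal M:\YY\to\YY^*$ by
\[
\mathcal Mz:=\cA\cI z+(\nabla p(\zeta)\cdot\delta\zeta)\,\nu+(\nabla\kappa(\zeta)\cdot\delta\zeta)\,s,\qquad\delta\zeta:=\cI\big(z_\nu,\ s\cdot z,\ e\cdot\cI z\big).
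\]
Under Assumption \ref{ass:diff} we have $\nabla\kappa(\zeta)=0$ a.e.\ outside $\Sigma_+$, since $\kappa$ attains its minimum there. Hence \eqref{eq:lin} becomes
\begin{equation}\label{eq:lin2}
z\in\cK,\qquad\fe(z,w-z)+\dual{\mathcal Mz}{w-z}\ge\dual{\delta\ell}{w-z}\quad\forall\,w\in\cK .
\end{equation}
If $\bar f$ is locally optimal and \eqref{E} holds, Theorem \ref{thm:S} and the chain rule show that $\bar f$ is \emph{B-stationary}, that is,
\begin{equation}\label{eq:B}
\dual{\partial_vJ}{S'(\ell;Bh)}+\dual{\partial_fJ}h\ge0\qquad\forall\,h\in\cU .
\end{equation}

\begin{theorem}[Strong stationarity]\label{thm:ss}
Let Assumption \ref{ass:ctrl} hold, and let the state of $\bar f$ satisfy \eqref{E} and Assumption \ref{ass:diff}. Suppose that $\bar f$ is locally optimal for \eqref{P}, or merely B-stationary. Then there are unique
\[
\lambda\in\cX,\qquad\xi\in H^1(0,T;Y^*),\qquad\pi\in H^1(0,T;L^2(\Gamma_C)^3)
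\]
such that
\begin{subequations}\label{eq:ss}
\begin{gather}
-\dot\pi=\lambda_\nu\,\nabla p(\zeta)+(s\cdot\lambda)\,\nabla\kappa(\zeta),\qquad\pi(T)=0,\label{eq:ss1}\\
-\dot\xi=\cA\lambda+\pi_3\,e,\qquad\xi(T)=0,\label{eq:ss2}\\
\fe(z,\lambda)+\dual{\xi+\pi_1\nu+\pi_2s}z\le\dual{\partial_vJ}z\qquad\forall\,z\in\cK,\label{eq:ss3}\\
|\lambda_\tg|=s\cdot\lambda\quad\text{q.e.\ on }Z\cap\Sigma_+,\label{eq:ss4}\\
B^*\lambda+\partial_fJ=0\quad\text{in }\cU^*.\label{eq:ss5}
\end{gather}
\end{subequations}
\end{theorem}
\begin{proof}
Equations \eqref{eq:ss1} and \eqref{eq:ss2} determine $\pi$ and $\xi$ from $\lambda$. Integration by parts then gives $\xi+\pi_1\nu+\pi_2s=\mathcal M^*\lambda$. So we have to find $\lambda\in\cK$ that satisfies \eqref{eq:ss5} and
\begin{equation}\label{eq:ssshort}
\fe(z,\lambda)+\dual{\mathcal Mz}\lambda\le\dual{\partial_vJ}z\qquad\forall\,z\in\cK .
\end{equation}

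\emph{Step 1: from controls to all loads.} By \eqref{eq:shift}, $S'(\ell;Bh+Lw)=S'(\ell;Bh)+w$ for $h\in\cU$ and $w\in\cN$. Thus \eqref{eq:B} and the Lipschitz continuity of $S$ imply
\[
\dual{\partial_vJ}w-\dual{\partial_fJ}h\le\dual{\partial_vJ}{S'(\ell;Bh+Lw)}\le C\|Bh+Lw\|_{\YY^*}.
\]
The left-hand side is linear in $(h,w)$. It is therefore a well-defined, bounded linear function of $Bh+Lw$, and it equals $\dual{Bh+Lw}{\lambda_0}$ for some $\lambda_0\in\YY$. The choice $w=0$ gives $B^*\lambda_0+\partial_fJ=0$. By Lemma \ref{lem:dense} and the continuity of $S'(\ell;\cdot)$,
\begin{equation}\label{eq:all}
\dual F{\lambda_0}\le\dual{\partial_vJ}{S'(\ell;F)}\qquad\forall\,F\in\YY^*.
\end{equation}

\emph{Step 2: from loads to $\cX^*$.} Let $\mathcal R$ be the set of all pairs $(F,z)\in\cX^*\times\cK$ that satisfy \eqref{eq:VI} with $\delta g=0$. Put $\Xi:=\partial_vJ-\mathcal M^*\lambda_0\in\YY^*$. For $G\in\YY^*$, Proposition \ref{prop:F} provides $z$ with $(G,z)\in\mathcal R$. By \eqref{eq:lin2}, $z=S'(\ell;G+\mathcal Mz)$ on $(0,T)$. So \eqref{eq:all} gives $\dual G{\lambda_0}\le\dual\Xi z$. For $w\in\cW_0$, the pair $(G+\fe(w,\cdot),z+w)$ also lies in $\mathcal R$, and so does $(0,0)$. Lemma \ref{lem:stab} yields
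\begin{equation}\label{eq:step2}
\dual G{\lambda_0}+\dual\Xi w\le\dual\Xi{z+w}\le C\|G+\fe(w,\cdot)\|_{\cX^*}.
\end{equation}
As in Step 1, the left-hand side equals $\dual{G+\fe(w,\cdot)}\lambda$ for some $\lambda\in\cX$. The choice $w=0$ shows that $\lambda=\lambda_0$ on $(0,T)$. In particular, \eqref{eq:ss5} holds.

The functionals $G+\fe(w,\cdot)$ are dense in $\cX^*$. Indeed, if $y\in\cX$ annihilates all of them, then $y=0$ on $(0,T)$. Hence $y\in\cW_0$ and $\fe(y,y)=0$, so that $y=0$. By \eqref{eq:step2} and Lemma \ref{lem:stab} we conclude
\begin{equation}\label{eq:graph}
\dual F\lambda\le\dual\Xi z\qquad\forall\,(F,z)\in\mathcal R .
\end{equation}

\emph{Step 3: the sign conditions.} For $F\in\cK^\circ$ we have $(F,0)\in\mathcal R$. So \eqref{eq:graph} gives $\lambda\in\cK^{\circ\circ}=\cK$, which is \eqref{eq:ss4}. For $z\in\cK$ we have $(\fe(z,\cdot),z)\in\mathcal R$, and \eqref{eq:graph} becomes \eqref{eq:ssshort}.

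\emph{Step 4: uniqueness.} Since $\cW_0$ is a subspace of $\cK$, the difference $y$ of two solutions $\lambda$ satisfies $B^*y=0$ and
\[
\fb(w,y)+\dual{\cA\cI w}y=0\qquad\forall\,w\in\cW_0 .
\]
Test functions supported in $(T,\infty)$ give $\rho\dot y=\cV y$ there. For $\rho>0$ this makes $\|y(t)\|_{L^2(\Omega)}$ non-decreasing. As $y$ is square integrable, we get $y=0$ on $(T,\infty)$ for every $\rho\ge0$. Each $w\in\cN$ extends to an element of $H^1(\R;Y_0)$ that vanishes for $t<0$. It follows that $\dual{Lw}y=0$ for all $w\in\cN$. By Lemma \ref{lem:dense}, $y=0$ on $(0,T)$. Now $w=y$ is admissible, and \eqref{eq:coer} gives $y=0$.
\end{proof}

\begin{remark}
Testing \eqref{eq:ss3} with $\pm z\in\cW_0$ shows that $\lambda$ solves the Kelvin--Voigt system backwards in time. On $Z\cap\Sigma_+$, condition \eqref{eq:ss4} clamps $\lambda_\tg$ where the friction force is below its bound. On the biactive set $Z\cap\Sigma_+\cap\{|s|=1\}$ it forces $\lambda_\tg$ to be a non-negative multiple of $s$, and \eqref{eq:ss3} contains the corresponding sign condition for the adjoint traction. If the biactive set has capacity zero, then $\cK$ is a subspace, $S$ is G\^ateaux differentiable at $\ell$, and \eqref{eq:ss} is a classical KKT system.
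\end{remark}

No first-order information is lost in \eqref{eq:ss}, as the last result shows.

\begin{theorem}[Equivalence of B- and strong stationarity]\label{thm:equiv}
Let Assumption \ref{ass:ctrl} hold, and let the state of $\bar f\in\cU$ satisfy \eqref{E} and Assumption \ref{ass:diff}. Then $\bar f$ satisfies \eqref{eq:B} if and only if \eqref{eq:ss} has a solution $(\lambda,\xi,\pi)$ in the spaces of Theorem \ref{thm:ss}.
\end{theorem}
\begin{proof}
One implication is Theorem \ref{thm:ss}. Conversely, let \eqref{eq:ss} hold and let $h\in\cU$. Let $z$ solve \eqref{eq:lin2} with $\delta\ell=Bh$. Since $\lambda\in\cK$, we may insert $w=z+\lambda$ in \eqref{eq:lin2}. Together with \eqref{eq:ssshort} and \eqref{eq:ss5}, this gives
\[
\dual{\partial_vJ}{S'(\ell;Bh)}\ge\fe(z,\lambda)+\dual{\mathcal Mz}\lambda\ge\dual{Bh}\lambda=-\dual{\partial_fJ}h .\qedhere
\]
\end{proof}

\end{document}
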